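# Cost-Efficient LLM Evaluation Beyond Repeated Runs: Near-Optimal Confidence Intervals for Every Lattice of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a large language model (LLM) on a whole benchmark is expensive, so its score is often inferred from a fixed number of graded outputs. A confidence interval for the score should be valid whatever the model does, and narrow when the model behaves as expected. Recent work found the best width under one such expectation, that repeated runs of a task agree. We treat every known class of outcomes that is closed under item-wise minima and maxima. This includes arbitrary prerequisite orders and Lipschitz conditions in arbitrary metrics.

For budgets $n$ up to a constant fraction of the benchmark, we determine the optimal worst-case width, up to constants and a factor $O(\log^3 n)$ in the budget. It is $(\beta+\sqrt\varepsilon)/\sqrt n+1/n$. Here $\varepsilon$ bounds the distance of the outcomes from the class, and $\beta$ measures the largest copy of the repeated-runs problem with $2n$ tasks inside the class. For these classes, certifying a score is therefore as easy as estimating it, apart from the budget factor and an additive $1/n$. This fails for classes closed under minima alone.

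We also prove an average-case result without logarithms. For binary outcomes drawn from a ferromagnetic prior, with hidden variables allowed, any valid interval of average width $\omega$ yields a predictor of individual outcomes. At any fixed success probability, the predictor has budget $O(n)$ and error $O(\sqrt n\,\omega+1/n)$.

## 1 Introduction

Decisions about an LLM often depend on whether its benchmark score clears a threshold. When only part of the benchmark can be graded, the decision rests on a confidence interval. Uniform sampling of $n$ outputs gives width of order $n^{-1/2}$. Doing better requires some knowledge of how the outcomes are related.

Cheng et al. (2026) studied the simplest such relation. Their benchmark has $M$ tasks with several planned runs each, and they call the outcomes *pure* if all runs of each task agree. One run per task then gives the exact score. An interval, however, must also cover the score when purity fails. They proved that this makes certifying the score harder than estimating it, and found the best width for budgets between $M$ and $2M$.

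Benchmarks have much more structure than repeated runs. Consider arithmetic problems generated by five difficulty settings, such as the number of digits and the number of operands. We expect a model that solves one problem to solve those that are easier in every setting. In another benchmark, we may expect similar prompts to receive similar scores. These relations overlap and do not divide the items into tasks. How much precision can they buy when they cannot be trusted?

The answer is governed by the pure benchmarks that they contain. Look for disjoint groups of items whose outcomes can be switched independently without violating the expected structure. If there are more groups than the budget can visit, the unvisited groups force a wide interval. We show that, up to logarithmic factors, this is the only obstruction that the structure contributes.

Following Cheng et al., an interval is *honest* if it has the stated coverage on every fixed set of outcomes. Structure affects only its width.

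This paper has three main results.

- **A width law for every class closed under minima and maxima** (Theorem 1). The upper and lower bounds match up to constants and a factor $O(\log^3n)$ in the budget, which does not depend on the benchmark size. The lower bound allows adaptive sampling and holds for budgets up to a constant fraction of the benchmark. For binary outcomes and prerequisite orders on $N$ items, a polynomial-time method attains the law with budget factor $O(\log^2N)$.
- **An equivalence between estimating, certifying and predicting** (Corollary 2). On these classes the three worst-case errors determine one another, up to logarithmic factors and additive terms of order $1/n$. For general classes they do not (Proposition 3).
- **An average-case converse without logarithms** (Theorem 4). For binary outcomes under a ferromagnetic prior, every narrow honest interval yields an accurate predictor. If its design samples items evenly, predicting and then auditing matches it on most outcome sets, up to constant factors and an additive $O(1/n)$.

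## 2 Related work

**Repeated and adaptive evaluation.** We take the fixed-benchmark model, the hard budget and the distinction between estimating and certifying from Cheng et al. (2026). Gao et al. (2026) use repeats on a subset of tasks to refine normal intervals. Sarkar and Baichoo (2026) certify test-time scaling curves with tasks as strata. In these works the structure is a partition into tasks.

**Sampling with predictions.** Correcting predictions by a random sample is the classical difference estimator. It underlies prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic and Candès, 2024), which Wu et al. (2026) apply to benchmarks. Our second stage is this method. Its optimality has been studied for independent outcomes (Godambe and Joshi, 1965), asymptotically (Lee and Kim, 2026), and for known covariances among prediction sources (Cowen-Breen et al., 2026). Our lower bounds cover honest intervals that exploit dependence between items.

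**Randomized integration.** Lower bounds from disjoint bumps go back to Bakhvalov (1959). They are known to be tight for particular classes, including smooth functions and monotone functions on a cube (Novak, 1992; Papageorgiou, 1993). Creutzig et al. (2009) bound the error for Lipschitz functions on Banach spaces through quantization numbers. We show that the bump bound is nearly tight, down to error $1/n$, for every class closed under minima and maxima.

**Learning and testing monotone labels.** Tao (2025) gives nearly matching bounds for learning near-optimal monotone classifiers in terms of the largest antichain. Our polynomial-time method modifies his random probing and elimination algorithm. Our law also covers budgets far below the size of the largest antichain. Our parameter is a weighted relative of the star number of Hanneke and Yang (2015). Testing monotonicity can require a number of queries that grows with the domain (Belovs and Blais, 2016), so certification at our budgets cannot proceed by testing the structure.

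**Table 1.** The closest guarantees.

| Work | Structure | Guarantee |
|---|---|---|
| Cheng et al. (2026) | Runs agree within tasks | Optimal honest width for budgets from $M$ to $2M$ |
| Novak (1992), Papageorgiou (1993) | Monotone on a cube | Estimation rates when the structure is trusted |
| Tao (2025) | Coordinate-wise order on a point set | Learning cost in terms of the largest antichain |
| **This paper** | Any class closed under minima and maxima | Honest width, up to constants and logarithmic budget factors |

## 3 Problem setup: a fixed benchmark with untrusted structure

The benchmark is a set $X$ of $N$ items. An item may be a question or a task–run pair. A *cohort* is a fixed vector of outcomes $y\in[0,1]^X$. We write $\bar g$ for the average of a function $g$ on $X$ and call it the *mass* of $g$. The mass of a set $A$ is $|A|/N$. The score is $\theta=\bar y$, and the distance between cohorts is $d(y,f)=\overline{|y-f|}$.

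An *evaluator* with budget $n$ queries at most $n$ outcomes, each at unit cost. It may use earlier results and its own random choices $R$. Its *transcript* records these choices, the queries and the answers.

**What coverage means.** Fix $0<\alpha\le1/4$. An evaluator that reports a closed interval $I$ is honest if $\mathbb P_R(\theta\in I)\ge1-\alpha$ for every cohort. Its average width on $y$ is $\omega(y)=\mathbb E_R|I|$.

**What structure means.** A *lattice class* is a nonempty set $\mathcal F\subseteq[0,1]^X$ that contains the item-wise minimum and maximum of any two of its members. The following are examples, as are their nonempty intersections.

- *Repeated runs:* binary cohorts that are constant within each task.
- *Prerequisites:* binary cohorts with $y_x\le y_z$ whenever $x\preceq z$, for any reflexive and transitive relation $\preceq$.
- *Similarity:* cohorts with $|y_x-y_z|\le\operatorname{dist}(x,z)$, for any metric on the items.

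The evaluator knows $\mathcal F$. It does not know the *misfit* $\eta(y)=\inf_{f\in\mathcal F}d(y,f)$.

Throughout, $c$ and $C$ are positive universal constants that may change between statements. Subscripts show any other dependence.

## 4 How structure controls uncertainty

We first measure the pure benchmarks inside a class and state the width law. We then compare certification with estimation and prediction, in the worst case and under a prior.

### 4.1 Pure benchmarks inside a class

A *bump system* consists of a cohort $f\in\mathcal F$ and nonnegative functions $g_1,\dots,g_m$ with disjoint supports, such that every $f+g_j$ lies in $\mathcal F$. Closure under maxima puts $f+\sum_{j\in S}g_j$ in $\mathcal F$ for every $S$. Each bump thus behaves like a pure task, with one free bit controlling all its items. Define

$$
\beta(m)=m\cdot\sup\ \min_{j\le m}\bar g_j\ \in[0,1],
$$

where the supremum is over systems of $m$ bumps, and zero bumps are allowed.

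For prerequisites, call two sets *incomparable* if no item of one is related to an item of the other. Then $\beta(m)/m$ is the largest mass that each of $m$ pairwise incomparable sets can have (Appendix C).

### 4.2 The width law

Let

$$
\Psi(n,\varepsilon)=\frac{\beta(2n)+\sqrt\varepsilon}{\sqrt n}+\frac1n,
\qquad n^+=\lceil Cn\log^3n\rceil .
$$

**Theorem 1 (Width law for lattice classes).** *Let $\mathcal F$ be any lattice class and let $n\ge2$.*

*(a) If $n\le cN$ and $0\le\varepsilon\le1$, every honest evaluator with budget $n$ satisfies*
$$\sup_{y:\ \eta(y)\le\varepsilon}\omega(y)\ge c\,\Psi(n,\varepsilon).$$

*(b) There is an honest evaluator with budget $n^+$, depending only on $\mathcal F$, $n$ and $\alpha$, such that*
$$\omega(y)\le C_\alpha\Psi(n,\eta(y))\qquad\text{for every cohort }y.$$

*If $\mathcal F$ is binary, both parts also hold with all cohorts restricted to be binary.*

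The three terms have separate causes. The first comes from bumps that the budget cannot visit. The second comes from departures from the class. The third comes from rare departures that cannot be ruled out even when none is seen.

**Why there is no other obstruction.** Take $k$ members of a binary lattice class, and give each item the $k$-bit signature of its outcomes. Among items with the same number of ones, the different signatures form a bump system. If $\beta(m)$ is small, the items must therefore crowd into far fewer than $2^k$ signatures once $k$ is a large multiple of $\log m$.

Now draw these members from the evaluator's current posterior. Crowding means that many pairs of uncertain items almost always agree. Some single query then removes a useful share of the total uncertainty. Repeating the step gives a good sampling rule for each prior, and a minimax argument gives one rule for all cohorts. Appendices A and B contain the proofs.

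### 4.3 Estimating, certifying and predicting

Consider three optimal worst-case errors over $y\in\mathcal F$ at budget $n$:

- $\mathsf{Wid}(n)$ for the average width of an honest interval;
- $\mathsf{Est}(n)$ for the error $\mathbb E_R|\hat\theta-\theta|$ of a point estimate;
- $\mathsf{Pred}(n)$ for the error $\mathbb E_R\,d(\hat y,y)$ of a prediction of all outcomes.

The estimate and the prediction may assume that $y\in\mathcal F$.

**Corollary 2 (Equivalence of the three problems).** *For every lattice class and every $n\ge2$,*

$$
\begin{aligned}
\mathsf{Wid}(n^+)&\le C_\alpha\big(\mathsf{Est}(n)+1/n\big),\\
\mathsf{Wid}(n^+)&\le C_\alpha\big(\mathsf{Pred}(n)/\sqrt n+1/n\big),\\
\mathsf{Pred}(n^+)&\le C\big(\sqrt n\,\log n\cdot\min\{\mathsf{Est}(n),\mathsf{Wid}(n)\}+1/n\big).
\end{aligned}
$$

The first line bounds the gap identified by Cheng et al. on every lattice class. Any accuracy down to $1/n$ that is available by trusting the structure can also be certified, at a polylogarithmic cost in budget. The other two lines say that this accuracy is essentially the prediction error divided by $\sqrt n$.

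**Proposition 3 (The closure assumption cannot be dropped).**

*(a) For every $n_0$, some binary class closed under minima has $\mathsf{Est}(n)\le C/n$ and $\mathsf{Wid}(n)\ge c/\sqrt n$ for all $n\le n_0$.*

*(b) For every even $N$, some binary class has $\mathsf{Wid}(n)\le C_\alpha/n$ and $\mathsf{Pred}(n)\ge1/4$ for all $n\le N/4$.*

Appendix E gives the constructions.

### 4.4 Positive dependence on average

An evaluator may hold a probability model of the outcomes instead of a class. Call a prior on $\{0,1\}^X$ *attractive* if it is the marginal on $X$ of a law

$$
\mathbb P(s)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}s_us_v+\sum_uh_us_u\Big),
\qquad J_{uv}\ge0,\quad h_u\in\mathbb R,
\tag{1}
$$

on binary vectors indexed by a finite superset of $X$, or a limit of such marginals. These are ferromagnetic Ising models with arbitrary fields and hidden variables. They include independent outcomes, monotone item response models with one ability, and repeated runs with independent task difficulties (Appendix D).

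Call an evaluator with budget $n$ *even* if, on every cohort, it queries each item with probability at most $n/N$. Uniform sampling is even. So are the replication designs of Cheng et al. when each run is one output.

**Theorem 4 (A narrow interval yields a predictor).** *Let $0<\delta<1$, and draw $y$ from a mixture of $K$ known attractive priors. Take any evaluator with budget $n$ that is honest on binary cohorts. There is a predictor $\hat y\in\{0,1\}^X$ with budget $C_\delta n$ such that, with probability at least $1-\delta$ over $y$ and the random choices,*

$$
d(\hat y,y)\le C_\delta\Big(\sqrt n\,\omega(y)+\frac{\log(2K)}n\Big).
$$

*If the evaluator is even, $\sqrt n\,\omega(y)$ can be replaced by $n\,\omega(y)^2$.*

The proof again finds a pure benchmark. Compare the true cohort with a draw from the posterior. The items on which they disagree split into blocks that behave like independent pure tasks. If these blocks have large total mass, a slight bias in their bits moves the score further than a narrow interval allows, and the evaluator cannot detect the bias.

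## 5 Implementing the evaluation framework

All our upper bounds for lattice classes use two stages. A *pilot* queries some items and returns predictions $p\in[0,1]^X$ and a probability vector $\rho$ with $\rho_x\ge1/(2N)$. An *audit* then draws $b\ge2$ independent items from $\rho$.

**The audit interval.** For a drawn item $x$, record $Z=\bar p+(y_x-p_x)/(N\rho_x)$. Given the pilot, $Z$ has mean $\theta$, lies in $[\bar p-2,\bar p+2]$, and has variance at most

$$
V(y)=\sum_x\frac{(y_x-p_x)^2}{N^2\rho_x}.
$$

With sample mean $\bar Z$ and unbiased sample variance $S^2$, report

$$
\bar Z\pm\left(\sqrt{\frac{2S^2\log(4/\alpha)}b}+\frac{28\log(4/\alpha)}{3(b-1)}\right).
$$

Theorem 4 of Maurer and Pontil (2009) concerns $b$ independent, identically distributed variables in $[0,1]$. It says that, with probability at least $1-\delta$, the mean exceeds the sample mean by at most $\sqrt{2S^2\log(2/\delta)/b}+7\log(2/\delta)/(3(b-1))$. Rescaling and applying it to both signs shows that the audit interval is honest for every pilot. By Jensen's inequality,

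$$
\omega(y)\le C_\alpha\Big(\sqrt{\mathbb E_RV(y)/b}+1/b\Big).
\tag{2}
$$

The same bound holds conditionally on the pilot.

**Matching an even design.** Use the predictor of Theorem 4 as the pilot, with uniform $\rho$ and $b=2n$. Then $V=d(\hat y,y)$. If the original evaluator is even, (2) and Markov's inequality give width at most $C_{\alpha,\delta}\big(\omega(y)+\sqrt{\log(2K)}/n\big)$ with probability at least $1-2\delta$. Here $\omega$ is the original evaluator's average width.

**An efficient pilot for prerequisites.** The general pilot in Theorem 1 comes from a minimax argument and need not be efficient. For prerequisites there is a direct method. Say that $z$ is *above* $x$, and $x$ is *below* $z$, when $x\preceq z$. Put $\Lambda=1+\log_2N$ and start with $U=X$. Repeat the following steps while $U$ is nonempty.

1. Let $h=\lceil|U|/(88n\Lambda)\rceil$. Call $z\in U$ a *pivot* if at least $h$ items of $U$ are above it and at least $h$ are below it, counting $z$ itself.
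2. Stop if fewer than half of the items in $U$ are pivots.
3. Query a uniformly random pivot. If its outcome is one, predict one on $h$ items of $U$ above it. Otherwise predict zero on $h$ items of $U$ below it. Remove these $h$ items from $U$.

Predict zero on the final $U$. Let $\rho$ be the equal mixture of the uniform laws on $X$ and on $U$, or the uniform law on $X$ if $U$ is empty.

**Proposition 5 (Polynomial-time evaluation).** *For any prerequisite order, this pilot followed by $\lceil2n\Lambda^2\rceil$ audit draws is honest, has budget $O(n\Lambda^2)$, and runs in time polynomial in $N$ and $n$. It satisfies $\omega(y)\le C_\alpha\Psi(n,\eta(y))$ on every binary cohort.*

## 6 Evaluating precision at a fixed budget

Two examples illustrate the law. We have not optimized the constants and report no experiments.

**Repeated runs.** With $M$ equal tasks, $\beta(m)=m\lfloor M/m\rfloor/M$. This lies in $[1/2,1]$ for $m\le M$ and is zero for $m>M$. The law gives the drop from width $n^{-1/2}$ to $n^{-1}$ near budget $M$. It does not recover the finer rates of Cheng et al. between $M$ and $2M$, which the logarithmic factor hides.

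**Several difficulty settings.** Order $\{1,\dots,L\}^r$ coordinate-wise, where $r\ge2$ and $L$ is a power of two. Appendix C shows that $\beta(m)$ has order $m^{-1/(r-1)}$ for $m\le L^{r-1}/r$, with constants depending on $r$. In this range,

$$
\Psi(n,0)\asymp_r n^{-1/2-1/(r-1)}+n^{-1}.
$$

Up to logarithms, two or three settings allow width $1/n$, and the five-setting example from the introduction allows $n^{-3/4}$. No item has to be run twice.

## 7 Conclusion

For every class closed under minima and maxima, the pure benchmarks inside the class determine the best honest width, up to constants and a polylogarithmic factor in the budget. A prediction stage followed by an audit attains this width and adapts to unknown misfit. Under attractive priors, narrow intervals require accurate predictions even when only constant factors may be lost.

We do not know the best power of the logarithm, or whether the general pilot can be made efficient. Outputs with unequal costs are also outside our results.

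## References

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Bakhvalov, N. (1959). On the approximate calculation of multiple integrals. Translated in *J. Complexity* 31 (2015).

Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Belovs, A., and Blais, E. (2016). A polynomial lower bound for testing monotonicity. *STOC*.

Chayes, L., Machta, J., and Redner, O. (1998). Graphical representations for Ising systems in external fields. *J. Stat. Phys.* 93.

Cheng, Y., Du, R., Liu, Z., Chen, Q., Lyu, H., Wei, Y., Zeng, Y., and Lin, B. (2026). Cost-efficient LLM evaluation: A framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140.

Cowen-Breen, C., et al. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.

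Creutzig, J., Dereich, S., Müller-Gronbach, T., and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9.

Edwards, R., and Sokal, A. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. AMS* 51.

Gao, H., Liu, Y., and Zhou, W. (2026). Higher-order confidence intervals for large language model evaluation. arXiv:2612.40927.

Godambe, V., and Joshi, V. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36.

Hanneke, S., and Yang, L. (2015). Minimax analysis of active learning. *JMLR* 16.

Lebowitz, J. (1974). GHS and other inequalities. *Comm. Math. Phys.* 35.

Lee, S. Y., and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

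Maurer, A., and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Novak, E. (1992). Quadrature formulas for monotone functions. *Proc. AMS* 115.

Papageorgiou, A. (1993). Integration of monotone functions of several variables. *J. Complexity* 9.

Sarkar, S., and Baichoo, S. (2026). Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Tao, Y. (2025). Monotone classification with relative approximations. arXiv:2506.10775.

Wu, S., Nair, Y., and Candès, E. (2026). Efficient evaluation of LLM performance with statistical guarantees. arXiv:2601.20251.

Zrnic, T., and Candès, E. (2024). Active statistical inference. *ICML*.

# Supplementary Material (Appendix)

## A Information limits

The first lemma is Bakhvalov's bump argument.

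**Lemma 6.** *For every lattice class, $\mathsf{Pred}(n)\ge\beta(2n)/4$, and both $\mathsf{Est}(n)$ and $\mathsf{Wid}(n)$ are at least $\beta(2n)/(48\sqrt n)$.*

*Proof.* Take $2n$ bumps of mass at least $a>0$, and add each to $f$ independently with probability $1/2$. A query reveals at most one of these bits. Given the transcript, at least $n$ bits remain independent and fair. Each contributes at least $a/2$ to the expected prediction error, for a total of at least $na/2$.

By Erdős (1945), at most $\binom n{\lfloor n/2\rfloor}\le2^n\min\{1/2,n^{-1/2}\}$ subset sums of $n$ numbers, each at least $a$, lie in any half-open interval of length $a$. Put $t=\max\{1,\lfloor\sqrt n/2\rfloor\}\ge\sqrt n/4$. Given the transcript, any interval shorter than $ta$ contains $\theta$ with probability at most $1/2$.

An estimate thus misses by at least $ta/3$ with probability at least $1/2$. An honest interval has $\mathbb P(|I|<ta)\le2\alpha\le1/2$. Both expected losses are at least $ta/6\ge\sqrt n\,a/24$. Let $a$ approach $\beta(2n)/(2n)$. ∎

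**Lemma 7.** *Consider an evaluator with budget $n$ that is honest on binary cohorts $\xi$ with $N\ge2\cdot10^5n$ items.*

*(i) Its average width on the zero cohort is at least $1/(32n)$.*

*(ii) Suppose the outcomes are independent with mean $p\in[1/(2n),1/2]$. With probability at least $1/3$, both $|I|\ge\sqrt{p/n}/20$ and $\bar\xi\le2p$.*

*Proof.* (i) Place $h=\lceil N/(8n)\rceil$ ones uniformly at random. The run on the zero cohort queries one of these positions with probability at most $nh/N\le1/4$. Otherwise the runs on the two cohorts coincide. On the zero cohort, $I$ therefore contains both $0$ and $h/N$ with probability at least $3/4-2\alpha\ge1/4$.

(ii) Put $\Delta=\sqrt{p/n}/10\le0.15p$ and $p'=p+\Delta$. The relative entropy of one outcome with mean $p$ from one with mean $p'$ is at most $\Delta^2/(p'(1-p'))\le1/(42n)$. By the chain rule and Pinsker's inequality, the two transcript laws differ by at most $0.11$ in total variation. Under either law, Chebyshev's inequality puts $\bar\xi$ within $\Delta/4$ of its mean with probability at least $0.99$.

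Under mean $p$, the upper endpoint of $I$ is thus at least $p+3\Delta/4$ with probability at least $1-\alpha-0.12$. Also $\bar\xi\in I$ and $\bar\xi\le p+\Delta/4$ with probability at least $1-\alpha-0.01$. Both events hold with probability at least $0.37$. ∎

**Proof of Theorem 1(a).** Fix $f\in\mathcal F$. On some set of at least $N/2$ items, either $f\le1/2$ throughout or $f\ge1/2$ throughout. For a binary vector $\xi$ on this set, let $y=f+\xi/2$ or $y=f-\xi/2$, respectively. If $f$ is binary, use $f\pm\xi$ instead.

Then $\eta(y)\le\bar\xi$, where $\bar\xi$ is the average over this set. An honest interval for $\bar y$ gives an honest interval for $\bar\xi$ that is at most four times as wide.

Lemma 7(i) gives the lower bound $c/n$, which also covers $c\sqrt{\varepsilon/n}$ when $\varepsilon<1/n$. For $\varepsilon\ge1/n$, Lemma 7(ii) with $p=\varepsilon/2$ gives $c\sqrt{\varepsilon/n}$. Lemma 6 gives the remaining term, and its proof uses only cohorts in $\mathcal F$. The largest of the three bounds is at least a third of their sum. ∎

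## B The upper bound for lattice classes

Until Section B.4, the class and the cohorts are binary. Fix $m\ge2$ and write $\beta=\beta(m)$. Let $k$ be the least positive integer with $0.99^k\le1/(16m(k+1))$, and let $j_0=\lceil2\log_2m\rceil$. Both are $O(\log m)$.

### B.1 Signatures collide

**Lemma 8.** *Let $\tau>\beta/m$. If $g_1,g_2,\dots$ form a bump system of any finite size and $0\le a_j\le\min\{\bar g_j,\tau\}$, then $\sum_ja_j<2m\tau$.*

*Proof.* Suppose not. Collect indices into groups, closing each group as soon as its sum of the $a_j$ reaches $\tau$. Each group has sum below $2\tau$, so at least $m$ groups close. Adding the bumps within each group gives a system of $m$ bumps of mass at least $\tau$. Hence $\beta\ge m\tau$, a contradiction. ∎

**Lemma 9.** *Let $G\subseteq X$ have mass $u>4(k+1)\beta$, and let $Y^1,\dots,Y^k\in\mathcal F$. Two independent uniform items of $G$ agree in all $k$ cohorts with probability at least $1/(8m(k+1))$.*

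*Proof.* For $S\subseteq\{1,\dots,k\}$, let $C_S$ contain the items $x$ with $\{i:Y^i_x=1\}=S$. Let $a_S$ be the mass of $C_S\cap G$. For $1\le\ell<k$, put

$$
f_\ell=\max_{|S|=\ell+1}\ \min_{i\in S}Y^i\in\mathcal F .
$$

This is the indicator of the items with more than $\ell$ ones. For $|S|=\ell$,

$$
f_\ell+\mathbf 1_{C_S}=\max\Big\{f_\ell,\ \min_{i\in S}Y^i\Big\}\in\mathcal F .
$$

The cells with $|S|=\ell$ therefore form a bump system.

Set $\tau=u/(4m(k+1))>\beta/m$. By Lemma 8, the values $a_S\le\tau$ at level $\ell$ sum to at most $2m\tau$. This also holds at levels $0$ and $k$, which have one cell each. Over all levels these values sum to at most $u/2$. Hence $\sum_Sa_S^2\ge\tau u/2$. The collision probability is $\sum_Sa_S^2/u^2$. ∎

### B.2 An informative query

Reducing variance by conditioning on a correlated coordinate is the idea of correlation rounding (Barak et al., 2011). Lemma 9 supplies correlations strong enough to reduce standard deviations, including those of rare outcomes.

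For any law $\mu$ of $y\in\{0,1\}^X$, let $\sigma_x$ be the standard deviation of $y_x$. Define

$$
\Phi(\mu)=\bar\sigma,\qquad
\Gamma(\mu)=10\sqrt{\mathbb E_\mu\eta(y)}+20(k+1)\beta+\frac1m,\qquad
\kappa=\frac1{320\,m(k+1)j_0}.
$$

**Lemma 10.** *If $\Phi(\mu)>2\Gamma(\mu)$, some item $z$ satisfies $\mathbb E\,\Phi(\mu\mid y_z)\le(1-\kappa)\Phi(\mu)$.*

*Proof.* For each $y$, fix a nearest member $y^*\in\mathcal F$. Let $q_x$ be the smaller of $\mathbb P(y_x=0)$ and $\mathbb P(y_x=1)$, and let $\nu_x=\mathbb P(y_x\ne y_x^*)$. Then $q_x/2\le\sigma_x^2\le q_x$ and $\bar\nu=\mathbb E_\mu\eta(y)$.

*Choosing a group.* Items with $\nu_x>q_x/100$ contribute at most $10\sqrt{\bar\nu}$ to $\Phi$, by Jensen's inequality. Items with $q_x\le2^{-j_0-1}$ contribute at most $1/m$.

Divide the other items into $2j_0$ groups. The group of $x$ is determined by the index $j\in\{1,\dots,j_0\}$ with $2^{-j-1}<q_x\le2^{-j}$, and by whether $\mathbb P(y_x=1)\le1/2$. Groups of mass at most $4(k+1)\beta$ together contribute at most

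$$
8(k+1)\beta\sum_{j\ge1}2^{-j/2}\le20(k+1)\beta .
$$

These three contributions total at most $\Gamma<\Phi/2$. So some group $G$ has mass above $4(k+1)\beta$ and contributes at least $\Phi/(4j_0)$.

Assume that $\mathbb P(y_x=1)\le1/2$ on $G$. In the other case, exchange zero and one and use minima below. Put $r=2^{j-1}$, where $j$ is the index of $G$. For $x\in G$,

$$
\frac1{8r}<\sigma_x^2\le\frac1{2r},\qquad
\nu_x\le\frac{0.005}r,\qquad
\mathbb P(y_x^*=1)\le\frac{0.505}r .
\tag{3}
$$

*Finding close pairs.* Let $Y\in\mathcal F$ be the maximum of $r$ independent copies of $y^*$. Call $x,z\in G$ *close* if $\mathbb P(Y_x\ne Y_z)<0.01$. Apply Lemma 9 to $k$ independent copies of $Y$ and take expectations:

$$
\frac1{8m(k+1)}\le\frac1{|G|^2}\sum_{x,z\in G}\mathbb P(Y_x=Y_z)^k .
$$

Pairs that are not close contribute at most $0.99^k$ to the right side. By the choice of $k$, some $z\in G$ is close to a fraction at least $1/(16m(k+1))$ of $G$.

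*Using a close pair.* We have $Y_x\ne Y_z$ whenever one copy of $y^*$ differs at $x$ and $z$ and all other copies are zero at both. These $r$ events are disjoint, so (3) gives

$$
\mathbb P(Y_x\ne Y_z)\ge r\,\mathbb P(y_x^*\ne y_z^*)\Big(1-\frac{1.01}r\Big)^{r-1}\ge\frac r3\,\mathbb P(y_x^*\ne y_z^*).
$$

The power equals one for $r=1$. For $r\ge2$ it is at least $\exp(-1.01(r-1)/(r-1.01))>1/3$. If $x$ is close to $z$, it follows that

$$
\mathbb E\operatorname{Var}(y_x\mid y_z)\le\mathbb E(y_x-y_z)^2\le\frac{0.03}r+\nu_x+\nu_z\le0.32\,\sigma_x^2 .
$$

By Jensen's inequality, observing $y_z$ leaves such an item an expected standard deviation of at most $\frac35\sigma_x$. It does not increase the expected standard deviation of any item. By (3), standard deviations within $G$ differ by a factor of at most two. The expected decrease in $\Phi$ is therefore at least

$$
\frac25\cdot\frac1{16m(k+1)}\cdot\frac12\cdot\frac{\Phi}{4j_0}=\kappa\Phi .\qquad∎
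$$

### B.3 One pilot for all cohorts

**Lemma 11.** *Some randomized pilot with budget $O(m\log^3m)$ satisfies, for every binary cohort $y$,*

$$
\mathbb E_RV(y)\le2400\,\eta(y)+9600(k+1)^2\beta^2+27m^{-2}.
$$

*Proof.* First fix a prior $\mu$. While the current posterior has $\Phi>2\Gamma$, query the item given by Lemma 10, up to $t_0=\lceil2\kappa^{-1}\log m\rceil=O(m\log^3m)$ queries.

Let $A_t$ be the event that query $t$ is made, and let $\Phi_t$ be the value of $\Phi$ after it. The event $A_t$ is determined before that query and is contained in $A_{t-1}$. Induction with Lemma 10 gives $\mathbb E[\Phi_t\mathbf 1_{A_t}]\le(1-\kappa)^t$, which is at most $m^{-2}$ at $t=t_0$.

Outside $A_{t_0}$, the final posterior has $\Phi\le2\Gamma$. Also $\Phi\le1$ always, and posterior means of $\eta$ average to the prior mean. The final value therefore satisfies

$$
\mathbb E\Phi^2\le1200\,\mathbb E_\mu\eta+4800(k+1)^2\beta^2+13m^{-2}.
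$$

Return the posterior means as $p$, and set $\rho_x=1/(2N)+\sigma_x/(2N\Phi)$. Use uniform $\rho$ if $\Phi=0$. The posterior mean of $V$ is $\sum_x\sigma_x^2/(N^2\rho_x)\le2\Phi^2$. On transcripts of prior probability zero, stop and return any valid $p$ and $\rho$.

To remove the prior, associate with each deterministic pilot $\pi$ of budget $t_0$ the vector $L_\pi=(V_\pi(y)-2400\eta(y))_y\in\mathbb R^{2^N}$. We have shown that every probability vector $\mu$ has a pilot with

$$
\langle\mu,L_\pi\rangle\le v:=9600(k+1)^2\beta^2+26m^{-2}.
$$

Suppose that the convex hull of the $L_\pi$ missed the open set of vectors with all coordinates below $v+m^{-2}$. A separating hyperplane would give a probability vector $\mu$ with $\langle\mu,L_\pi\rangle\ge v+m^{-2}$ for all $\pi$, a contradiction. So some finite mixture of pilots has the stated bound. ∎

### B.4 Proofs of Theorem 1(b) and Corollary 2

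Now let $\mathcal F\subseteq[0,1]^X$ be any lattice class. Put $m=2n$ and $Q=m^3$. Encode a cohort by the binary vector

$$
\tilde y_{(x,t)}=\mathbf 1\{y_x\ge t/Q\},\qquad x\in X,\quad 1\le t\le Q .
$$

One query to $y$ answers any query to $\tilde y$. The encoding preserves minima and maxima, so the image of $\mathcal F$ is a binary lattice class. It lowers scores by at most $1/Q$ and increases distances by at most $1/Q$.

We claim that the parameter of the encoded class satisfies $\tilde\beta(m)\le\beta(m)+m/Q$. Take a bump system in that class, with base $\tilde f_0$ and members $\tilde f_j=\tilde f_0+\mathbf 1_{B_j}$, where $f_1,\dots,f_m\in\mathcal F$. Define

$$
f=\max_{1\le i<j\le m}\min\{f_i,f_j\},\qquad g_j=\max\{f,f_j\}-f .
\tag{4}
$$

The function $g_j$ is positive only where $f_j$ is the unique largest of $f_1,\dots,f_m$. So (4) is a bump system in $\mathcal F$. The encodings of $f$ and $f+g_j$ are $\tilde f_0$ and $\tilde f_j$. Hence $\bar g_j$ is at least the mass of $B_j$ minus $1/Q$, which proves the claim.

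Lemma 11 now gives a pilot for $\tilde y$ with

$$
\mathbb E_RV\le C\big(\eta(y)+(k+1)^2\beta(m)^2+m^{-2}\big).
$$

Audit $\tilde y$ with $b=m(k+1)^2$ draws and raise the upper endpoint by $1/Q$. The result is honest for $\bar y$, its budget is $O(n\log^3n)$, and (2) gives Theorem 1(b).

The first two lines of Corollary 2 follow from Theorem 1(b) and Lemma 6. For the third, Cauchy–Schwarz gives $d(\tilde y,p)\le\sqrt V$. The prediction $\hat y_x=Q^{-1}\sum_tp_{(x,t)}$ thus has error at most $\sqrt V+1/Q$. Hence $\mathsf{Pred}(n^+)\le C(\beta(2n)\log n+1/n)$, and Lemma 6 finishes the proof. ∎

## C Prerequisite orders

**Bumps and incomparable sets.** Suppose $x$ lies in the support of $g_i$ and $z$ in the support of another bump. Then $f+g_i$ is one at $x$ and zero at $z$, so $x\not\preceq z$. The supports are therefore pairwise incomparable.

Conversely, given pairwise incomparable sets $B_j$, let $f_j$ indicate the items above some item of $B_j$. Then (4) gives bumps whose supports contain the $B_j$. For a single set, take $f=0$.

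**Proof of Proposition 5.** Put $m=2n$ and $m'=44m\Lambda$. Each step removes at least a fraction $1/m'$ of $U$, so the pilot makes at most $1+m'\log N$ queries. Each step takes polynomial time.

*Wrong predictions.* Fix $y$ and a nearest $y^*\in\mathcal F$, and write $\eta=\eta(y)$. The predictions made in a step agree with $y^*$ unless $y$ and $y^*$ differ at the pivot. This has conditional probability at most $2\eta N/|U|$. Along every run, $\sum h/|U|\le\sum_{i\le N}1/i\le\Lambda$. The expected mass of removed items whose prediction differs from $y$ is thus at most $2\eta\Lambda+\eta\le3\eta\Lambda$.

*The remaining set.* Suppose that the pilot stops with $U$ nonempty. Reversing the order if necessary, there is a set $W\subseteq U$ of at least $|U|/4$ items, each with fewer than $|U|/m'$ items of $U$ above it. For $x\in W$, let $\lambda(x)\ge1$ count the items of $W$ below $x$. For some power of two $s$, at least $|U|/(4\Lambda)$ items of $W$ have $s\le\lambda(x)<2s$.

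The next step is in the spirit of the random monotone functions of Talagrand (1996). Mark each item of $W$ independently with probability $1/(2s)$. An item with $s\le\lambda(x)<2s$ has exactly one mark below it with probability

$$
\frac{\lambda(x)}{2s}\Big(1-\frac1{2s}\Big)^{\lambda(x)-1}\ge\frac1{2e}.
$$

For a mark $z$, let $B_z$ contain the items of $W$ whose only mark below is $z$. These sets are pairwise incomparable: if $x\in B_z$, $x'\in B_{z'}$ and $x\preceq x'$, then $z\preceq x'$, so $z=z'$.

Each $B_z$ has mass below $\tau=|U|/(Nm')$. For some marking, their total mass is at least $|U|/(8e\Lambda N)\ge2m\tau$. Lemma 8 forces $\tau\le\beta(m)/m$. Thus $|U|/N\le44\Lambda\beta(m)$.

*The audit.* We have $\rho_x\ge1/(2N)$ everywhere and $\rho_x\ge1/(2|U|)$ on $U$. Hence $\mathbb E_RV\le6\Lambda\eta+2(44\Lambda\beta(m))^2$. Apply (2). ∎

**The grid example.** For $q$ dividing $L$, split $\{1,\dots,L\}^r$ into $q^r$ equal subcubes. Distinct subcubes whose index vectors have the same sum are incomparable, and some sum occurs at least $q^{r-1}/r$ times. Take the least power of two with $q^{r-1}/r\ge m$. This gives $\beta(m)\ge mq^{-r}\ge c_rm^{-1/(r-1)}$.

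For the upper bound, arrange the subcubes into at most $rq^{r-1}$ diagonals parallel to $(1,\dots,1)$. Items in different subcubes of one diagonal are comparable. Consider $m$ pairwise incomparable sets. On each diagonal, either their union meets at most one subcube, or only one of the sets meets the diagonal.

If $m\ge2rq^{r-1}$, at least $m/2$ of the sets therefore lie within at most $rq^{r-1}$ subcubes, of total mass at most $r/q$. Hence $\beta(m)\le2r/q$. Take the largest such power of two $q$, or use $\beta\le1$ if there is none.

## D Attractive priors

### D.1 Examples and a cluster representation

Attractive priors are closed under independent products. They are also closed under conditioning on observed outcomes of positive probability, since this sends some fields $h_x$ to $\pm\infty$.

Suppose the outcomes are independent given an ability $A\in\{0,\dots,r\}$, with success probabilities nondecreasing in $A$. First assume that all probabilities are strictly between zero and one, and put $s_t=\mathbf 1\{A\ge t\}$. The log joint probability is

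$$
\sum_xy_x\operatorname{logit}\mathbb P(y_x=1\mid A)+\psi(A)
$$

for some function $\psi$. Each logit is affine in the $s_t$ with nonnegative coefficients, and $\psi$ is affine in the $s_t$. The constraints $s_{t+1}\le s_t$ arise from terms $\lambda(s_ts_{t+1}-s_{t+1})$ as $\lambda\to\infty$. So the prior is attractive. Limits give real-valued abilities, and products give independent task difficulties.

The next lemma combines the duplicate variables of Lebowitz (1974) with the cluster coupling of Edwards and Sokal (1988). It is a version of the representation of Chayes et al. (1998).

**Lemma 12.** *Let $y,y'$ be independent draws from an attractive prior. One can jointly define a record $\zeta$, consisting of a partition of $\{x:y_x\ne y'_x\}$ into blocks and the common outcomes elsewhere, with the following property. Given $\zeta$, the cohort $y$ is constant on each block, and the block values are independent fair bits.*

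*Proof.* Draw $s,s'$ independently from (1). Condition on the set $A$ where they differ and on their common values outside $A$. In the product of their weights, the field terms are now constant, as are the terms for pairs not contained in $A$. A pair inside $A$ contributes $J_{uv}\mathbf 1\{s_u=s_v\}$ to the exponent. The law of $s$ on $A$ is thus proportional to

$$
\prod_{\{u,v\}\subseteq A}\big(1+(e^{J_{uv}}-1)\mathbf 1\{s_u=s_v\}\big)
=\sum_F\prod_{\{u,v\}\in F}(e^{J_{uv}}-1)\mathbf 1\{s_u=s_v\},
$$

where $F$ ranges over edge sets on $A$. The summands are nonnegative and define a joint law of $s$ and $F$. Given $F$, the vector $s$ is uniform among those that are constant on each component of the graph $(A,F)$. Take the nonempty intersections of these components with $X$ as the blocks.

The triple $(y,y',\zeta)$ ranges over a finite set that depends only on $X$. The stated properties therefore pass to limits of priors along a subsequence. ∎

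### D.2 Proof of Theorem 4

Choose $\gamma>0$ with $5\gamma+\sqrt{28\gamma}\le\delta/2$. We first treat a single attractive prior.

**Amplification.** On any cohort, a run has $\theta\in I$ and $|I|\le8\omega(y)$ with probability at least $1-1/4-1/8=5/8$. Make an odd number of independent runs, at least $32\log(1/\gamma)$, and take the medians of the lower and upper endpoints. By Hoeffding's inequality, this *amplified* interval contains $\theta$ and has width at most $16\omega(y)$, except with probability $\gamma$.

Its budget is $n'\le C_\delta n$. In the even case it queries each item with probability at most $n'/N$.

**The predictor.** Run the amplified evaluator, with transcript $T$ and interval $I_1$. Draw $\hat y$ from the posterior given $T$. This posterior is the prior conditioned on the observed outcomes, so it is attractive. Apply Lemma 12 to $y$ and $\hat y$ given $T$. The blocks of $\zeta$ have total mass $D=d(\hat y,y)$.

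Set $s=n'$ in general, and $s=1+n'D/\gamma$ in the even case. Put $r=\gamma D/\sqrt s$. We claim that

$$
\mathbb P\big(16\omega(y)<r\big)\le\delta/2 .
\tag{5}
$$

Outside this event, the general choice of $s$ gives $D\le16\sqrt{n'}\,\omega(y)/\gamma$. The even choice gives either $D\le1/n'$ or $D\le512\,n'\omega(y)^2/\gamma^3$. These are the required bounds.

**Reduction to a test.** For the analysis, run the amplified evaluator again with fresh random choices, and call its interval $I_2$. Let $\mathcal A$ be the event that $|I_2|\le r$, that $I_2$ meets $I_1$, and that this run queries at most $s$ blocks. Call $(T,\zeta)$ *regular* if $D>0$, $|I_1|\le r$, and every block has mass at most $r$.

We exclude three exceptional events.

- One of the two amplified intervals misses $\theta$ or is wider than $16\omega(y)$. This has probability at most $2\gamma$.
- Some block has mass above $|I_1|$. Given such $(T,\zeta)$, the fair bit of that block puts $\theta$ outside $I_1$ with probability at least $1/2$. So this event has probability at most $2\gamma$.
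- The second run queries more than $s$ blocks. This is impossible when $s=n'$. In the even case the expected number is at most $n'D$, so the probability is at most $\gamma$.

Outside these events, $16\omega(y)<r$ implies both regularity and $\mathcal A$. It remains to show that $\mathbb P(\mathcal A\mid T,\zeta)\le\sqrt{28\gamma}$ for regular $(T,\zeta)$.

**Biasing the blocks.** Fix a regular pair. Let $\mathbb P_p$ give the blocks independent bits of mean $p$, with the other outcomes fixed by $\zeta$. The actual conditional law is $\mathbb P_{1/2}$. Put $\Delta=1/(4\sqrt s)$ and let $p\in[1/2,1/2+\Delta]$.

Stop the second run if it is about to query more than $s$ blocks. The stopped run determines $\mathcal A$, and it can be generated from its random choices and $\lfloor s\rfloor$ independent bits. Under $\mathbb P_p$, the likelihood ratio of fair bits to these bits has second moment

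$$
(4p(1-p))^{-\lfloor s\rfloor}\le\Big(1-\frac1{4s}\Big)^{-s}\le\frac43 .
$$

Let $H$ be the set of points within $r$ of $I_1$. On $\mathcal A$ we have $I_2\subseteq H$. Cauchy–Schwarz and the coverage of the amplified interval give

$$
\mathbb P_{1/2}(\mathcal A)^2\le\tfrac43\,\mathbb P_p(\mathcal A)\le\tfrac43\big(\gamma+\mathbb P_p(\theta\in H)\big).
\tag{6}
$$

**The bias moves the score.** Let $H^+$ be the set of points within $2r$ of $I_1$. Let $\phi(t)$ be the length of $H^+\cap(-\infty,t]$, so that $\phi$ is nondecreasing with values in $[0,5r]$. Write $\theta^{j,0}$ and $\theta^{j,1}$ for the score with block $j$ set to zero and to one.

If $\theta\in H$, both values lie in $H^+$, and $\phi(\theta^{j,1})-\phi(\theta^{j,0})$ equals the mass of block $j$. Differentiating the product law gives

$$
\frac d{dp}\mathbb E_p\phi(\theta)=\sum_j\mathbb E_p\big[\phi(\theta^{j,1})-\phi(\theta^{j,0})\big]\ge D\,\mathbb P_p(\theta\in H).
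$$

Integrate over $[1/2,1/2+\Delta]$. Some $p$ in this range has $\mathbb P_p(\theta\in H)\le5r/(D\Delta)=20\gamma$. Now (6) gives $\mathbb P_{1/2}(\mathcal A)\le\sqrt{28\gamma}$, which proves (5).

**Mixtures.** From the same transcript $T$, draw one candidate from the posterior of each of the $K$ components. Use any binary candidate when a component rules out the observed outcomes. Conditional on the component that generated $y$, its candidate satisfies the bound above with probability at least $1-\delta/2$.

Query $n$ fresh independent uniform items and select the candidate with the fewest mistakes. If candidate $j$ has error $d_j$, its number of mistakes $M_j$ satisfies $\mathbb Ee^{M_j}\le e^{2nd_j}$ and $\mathbb Ee^{-M_j}\le e^{-nd_j/2}$. Put $\ell=\log(4K/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
nd_j/2-\ell\le M_j\le2nd_j+\ell\qquad\text{for all }j .
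$$

The selected candidate then has error at most $4\min_jd_j+4\ell/n$. ∎

## E Proof of Proposition 3

**(a)** Put $j_1=\lceil\log_2(2n_0)\rceil$, and draw $f_1,\dots,f_N$ independently and uniformly from $\{0,1\}^N$. For large $N$, the following two conditions hold together with positive probability.

1. Every pattern on every set of $n_0$ items appears in at least a fraction $0.99\cdot2^{-n_0}$ of the $f_i$.
2. The minimum of any $j\le j_1$ of the $f_i$, with distinct indices, has score within $1/(2n_0)$ of $2^{-j}$.

Indeed, there are polynomially many requirements in $N$, and Hoeffding's inequality makes each fail with exponentially small probability. Fix such a family with $N\ge2\cdot10^5n_0$. Let the class consist of the minima of its nonempty subfamilies.

*Certification.* By condition 1, every transcript event at budget $n\le n_0$ is at least $0.99$ times as likely for a uniformly chosen $f_i$ as for independent fair outcomes. Lemma 7(ii) with $p=1/2$ gives $\mathsf{Wid}(n)\ge c/\sqrt n$.

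*Estimation.* By condition 2, every score in the class is within $1/n$ of some $v\in\{0,\frac12,\frac14,\frac18,\dots\}$. Let $A$ be the mean of $n$ independent uniform queries, and round it to a nearest point $\hat\theta$ of this set. Then

$$
\mathbb E(A-v)^2\le v/n+2/n^2,\qquad|\hat\theta-v|\le2|A-v| .
$$

If $v\le1/n$, this gives $\mathbb E|\hat\theta-v|\le2\sqrt3/n$. If $v>1/n$, note that $\hat\theta\ne v$ requires $|A-v|\ge v/4$. Hence $\mathbb E|\hat\theta-v|\le8\,\mathbb E(A-v)^2/v\le24/n$. Thus $\mathsf{Est}(n)\le25/n$.

**(b)** Pair the items, and take the class of cohorts with exactly one success in each pair. The average over a uniformly random pair has mean $\theta$ on every cohort, and it is constant on the class. For $n\ge4$, the Maurer–Pontil interval from $\lfloor n/2\rfloor$ independent pairs is honest and has width at most $C_\alpha/n$ on the class. For smaller $n$, report $[0,1]$.

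Under the uniform prior on the class, $n\le N/4$ queries leave at least half of the pairs untouched. Each item in an untouched pair has expected prediction error at least $1/2$. Hence $\mathsf{Pred}(n)\ge1/4$. ∎
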